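# Weisfeiler Leman for Forces and Hessians: How Many Invariant Features Does Smooth Approximation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many invariant models compute $m$ invariant features and pass them to an unconstrained network. For uniform approximation, $m$ can be linear in the input dimension. When derivatives must be approximated too, existing guarantees use a full generating set of invariant polynomials. We determine the number of features needed for $C^k$ approximation, for every orthogonal action of a compact Lie group and every $k\ge1$, up to an additive term linear in the dimension. For Deep Sets on $n$ points in $\mathbb R^d$ and fixed $k\le n$, it is $\Theta(nd^k)$, where the best previous bound was $\binom{n+d}{d}$. For clouds of $n$ distinct points in $\mathbb R^3$, we show that $6n-11$ features suffice for energies and forces, that the optimal number for Hessians is $2n^2+O(n)$, and that it is $\Theta(n^k)$ for derivatives of order $k$. These point cloud bounds are attained by untrained 2-WL networks of depth nine. The proofs carry the single-neuron witness argument and the labeled reconstruction of Hordan, Amir and Dym over to infinitesimal displacements.

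## 1 Introduction

A standard way to build symmetry into a model is to write it as $\rho\circ\Phi$, where $\Phi$ computes $m$ invariant features and $\rho$ is an ordinary neural network. Deep Sets (Zaheer et al., 2017) and graph networks with a global readout have this form. Such a model approximates all continuous invariant functions exactly when $\Phi$ separates orbits, and about twice as many features as input coordinates are enough for that (Dym & Gortler, 2022; Amir et al., 2023).

For 3D point clouds, Hordan et al. (2024) obtained such features from PPGN (Maron et al., 2019), a network that simulates the 2-Weisfeiler-Leman (2-WL) test. They show that a network with one analytic neuron in each block separates any given pair of clouds. A dimension count then shows that linearly many copies separate all pairs at once.

In the sciences, however, a model is usually differentiated. Forces are gradients of a learned energy, vibrational frequencies come from its Hessian, and neural PDE solvers apply differential operators to it. Separation does not control these quantities. For example, $2d+1$ generic quadratic forms separate the points of $\mathbb R^d$ up to sign. But at the origin the Hessian of $\rho\circ\Phi$ is a linear combination of the Hessians of the $m$ features. Matching the Hessian of every even function therefore takes $d(d+1)/2$ features.

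This raises three questions.

Firstly, which property of $\Phi$ replaces separation when $k$ derivatives must be approximated, and how many features does it cost?

Secondly, what latent dimension do Deep Sets need? Ganguly et al. (2024) proved $C^k$ universality with $\binom{n+d}{d}$ features, while $2nd+1$ suffice for $k=0$. To our knowledge, it was not known where in this exponential gap the answer lies, even for $k=1$.

Lastly, does a practical point cloud network have the required property? Pozdnyakov et al. (2021) found that common atomistic descriptors have *spurious singularities*, which are insensitive directions not forced by symmetry, and observed that these are hard to rule out. Completeness theorems do not exclude them, since an injective map can have a vanishing derivative.

### 1.1 Contributions

**Contribution 1: The number of features for every compact group.** We characterize the feature maps that are universal in $C^k$. The optimal number of features lies between an explicit local quantity $e_k$ and $e_k+D+1$, where $D\le e_k$ is the dimension of the orbit space.

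**Contribution 2: The latent dimension of Deep Sets.** We compute $e_k$ exactly for sets and attain the upper bound with a single random layer. Almost the same lower bound holds when the inner network has unlimited size and depends on the target.

**Contribution 3: 2-WL networks approximate derivatives.** We prove that PPGN features with generic weights are universal in $C^k$ for every $k$ on clouds of distinct points, including all symmetric ones. Their number is optimal up to a factor $1+O(1/n)$ for each fixed $k\ge2$.

| Optimal number of features | $k=1$ | $k=2$ | fixed $k\le n$ |
|---|---|---|---|
| $n$ points in $\mathbb R^d$, up to permutation | between $nd$ and $2nd+1$ | $\Theta(nd^2)$ | $\Theta(nd^k)$ |
| $n$ distinct points in $\mathbb R^3$, up to permutation and rigid motion | between $3n-6$ and $6n-11$ | $2n^2+O(n)$ | $\Theta(n^k)$ |

## 2 Related Work

**Separating invariants.** The passage from pairwise to uniform separation by counting dimensions is due to Dym & Gortler (2022) and Amir et al. (2023), with a precursor in Sontag (2002). Delle Rose et al. (2023) proved that 2-WL is complete in $\mathbb R^3$. Hordan et al. (2024) strengthened this to the reconstruction of a cloud with a labeled pair of points. We use that result, their reduction to single neurons, and the minimal cone idea of Delle Rose et al. Recent work gives complete message passing networks (Dym et al., 2026), degree bounds for separation (Hordan et al., 2026), and approximation rates for Hölder targets (Siegel et al., 2026). These results concern function values. Our point cloud lower bound, like the degree bound of Hordan et al. (2026), uses the invariants of a cyclic rotation group.

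**Smooth approximation.** The outer function in an exact representation of a symmetric function can be less regular than the target (Chen et al., 2024). Ganguly et al. (2024) avoid this by approximating with polynomials. Architectures that span all invariant polynomials (Dym & Maron, 2021) are likewise dense in $C^k$ as their size grows. Wagstaff et al. (2022) asked, for the uniform norm, whether the known latent dimensions for sets of vectors are necessary. We address that question for every $k\ge1$.

**Smooth invariant theory.** For the trivial group, Theorem 4.1 reduces to the theorem of Nachbin (1949). Its proof cuts off flat functions in the manner of Whitney (1948). Schwarz (1975) and Mather (1977) showed that smooth invariants are smooth functions of polynomial generators. Our velocity spaces are finite-order versions of the Zariski tangent spaces of orbit spaces, and our upper bound resembles embedding bounds for singular varieties (Srinivas, 1991).

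## 3 Problem Setup

### 3.1 Mathematical Notation

A compact Lie group $G$ acts orthogonally on a Euclidean space $\mathcal X$, and $\Omega\subseteq\mathcal X$ is nonempty, open and $G$-stable. Let $D$ be $\dim\mathcal X$ minus the largest dimension of an orbit. Let $\mathcal E$ be the algebra of smooth invariant functions on $\Omega$.

Throughout, $k\ge1$. The *$k$-jet* of a function at $x$ is its Taylor polynomial of order $k$ there. Convergence in $C^k$ means uniform convergence on compact sets of all derivatives of order at most $k$. We fix an analytic non-polynomial activation $\sigma:\mathbb R\to\mathbb R$. A *neuron* is a function $y\mapsto\sigma(a\cdot y+b)$.

### 3.2 Universality with Derivatives

**Definition 3.1.** A smooth invariant map $\Phi:\Omega\to\mathbb R^m$ is *$C^k$-universal* if the functions $\rho\circ\Phi$, with $\rho$ smooth, are $C^k$-dense in the invariant $C^k$ functions on $\Omega$. We write $m_k$ for the least $m$ for which such a map exists.

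Restricting $\rho$ to shallow networks with activation $\sigma$ gives the same notion (Pinkus, 1999).

### 3.3 Velocities of Higher Order

A velocity $v$ at a position $x$ acts on functions by $f\mapsto\partial_vf(x)$, and this action obeys the Leibniz rule. On invariant functions, some higher derivatives obey it as well. An example is $f\mapsto f''(0)$ on even functions.

**Definition 3.2.** A *$k$-velocity* at $x\in\Omega$ is a linear functional $\lambda$ on $\mathcal E$ that depends only on the $k$-jet at $x$ and satisfies
$$\lambda(fg)=f(x)\lambda(g)+g(x)\lambda(f).$$
These functionals form a vector space $T^k_x$. We set $e_k=\max_{x\in\Omega}\dim T^k_x$.

Expanding $\rho$ to first order, with a remainder that is a sum of products of functions vanishing at $\Phi(x)$, gives the chain rule
$$\lambda(\rho\circ\Phi)=\nabla\rho(\Phi(x))\cdot\lambda(\Phi),\tag{1}$$
where $\lambda$ is applied to each coordinate of $\Phi$.

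The number $e_k$ can be computed. The stabilizer of $x$ acts on the normal space to the orbit of $x$. By Lemma A.1, $\dim T_x^k$ is the number of elements of degree at most $k$ in a minimal homogeneous generating set of the invariant polynomials of that action. In particular, $e_k\ge e_1=D$.

### 3.4 Extensions and Limitations

Our lower bounds concern models that pass through a vector of global invariant features. They cover fixed feature maps, trainable feature maps of fixed size (Theorem 4.4), and Deep Sets with an arbitrary inner network (Theorem 5.1). Some restriction is unavoidable, since an unrestricted $\Phi$ could be the target itself.

For $k\ge2$, our PPGN theorem assumes that no two points coincide. We prove density and do not give approximation rates or conditioning bounds. All proofs are in Appendix A.

## 4 The Number of Features for a General Group

We start with the property that replaces separation.

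**Theorem 4.1 (criterion).** *A smooth invariant map $\Phi$ is $C^k$-universal if and only if*

*(a) $\Phi$ separates the orbits in $\Omega$, and*

*(b) $\lambda(\Phi)\neq0$ for every nonzero $k$-velocity $\lambda$ at every point of $\Omega$.*

*Proof idea.* Necessity follows from (1). For sufficiency, take a point with the smallest stabilizer among those near which approximation fails. Condition (b) lets us match the target to order $k$ at all nearby points with the same symmetry. The remainder can be cut off near those points at a small cost. What is left is supported where the stabilizers are smaller, and there approximation succeeds.

Condition (b) can be checked one velocity at a time, just as separation can be checked one pair at a time. Call an analytic function $\psi:\Omega\times\mathbb R^q\to\mathbb R$, invariant in its first argument, a *$k$-witness* if:

- any two distinct orbits are separated by $\psi(\cdot;\theta)$ for some $\theta$;
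- every nonzero $k$-velocity is nonzero on $\psi(\cdot;\theta)$ for some $\theta$.

**Theorem 4.2 (uniform detection).** *Let $\psi$ be a $k$-witness and let $m\ge D+\max\{D+1,e_k\}$. For Lebesgue almost every $(\theta_1,\dots,\theta_m)$, the map $\Phi=(\psi(\cdot;\theta_1),\dots,\psi(\cdot;\theta_m))$ is $C^k$-universal.*

*Proof idea.* Pairs of orbits form a family of dimension at most $2D$. Orbits equipped with a unit $k$-velocity form a family of dimension at most $D+e_k-1$. Each generic witness removes one dimension.

**Corollary 4.3.** *For every $G$, $\Omega$ and $k\geq1$,*
$$e_k\le m_k\le e_k+D+1\le2e_k+1 .$$

The lower bound persists when the features are trained.

**Theorem 4.4 (trainable features).** *Suppose $0\notin\Omega$. Let $\Phi(\cdot;\theta):\Omega\to\mathbb R^m$, $\theta\in\mathbb R^q$, be smooth invariant maps, with $(x,\theta)\mapsto\Phi(x;\theta)$ definable in an o-minimal expansion of the real field. If $m<e_k$, then the functions $\rho\circ\Phi(\cdot;\theta)$, over all $\theta$ and all smooth $\rho$, are not $C^k$-dense in $\mathcal E$.*

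On a semialgebraic domain, definability holds for every fixed architecture built from arithmetic operations and tanh, sigmoid, softplus or SiLU activations (Wilkie, 1996).

## 5 The Latent Dimension of Deep Sets

Let $G=S_n$ act on $\Omega=(\mathbb R^d)^n$, so that $D=nd$. Put $\kappa=\min\{k,n\}$, write $n=u\kappa+v$ with $0\le v<\kappa$, and define
$$E(n,d,k)=u\left[\binom{d+\kappa}{d}-1\right]+\binom{d+v}{d}-1 .$$

**Theorem 5.1.** *Let $n\ge2$. Then $e_k=E(n,d,k)$, and the following hold.*

1. *If $m\ge nd+\max\{nd+1,E(n,d,k)\}$, then $\Phi(X)=\sum_{i}\sigma(Ax_i+b)$ is $C^k$-universal for almost every $A\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$.*
2. *If $m<E(n-1,d,k)$, then the functions $\rho\big(\sum_i\phi(x_i)\big)$ are not $C^k$-dense in $\mathcal E$, even when both $\phi:\mathbb R^d\to\mathbb R^m$ and $\rho$ range over all smooth maps.*

*Proof idea.* The hardest inputs consist of clusters of $k$ coincident points. For part 2, we hold $n-1$ points in such a configuration and move the last point. By (1), the responses of the model to the velocities of the first $n-1$ points stay in a subspace of dimension $m$.

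For fixed $k\ge2$ and $n,d\to\infty$, the optimal latent dimension is therefore
$$(1+o(1))\,\frac{nd^k}{k\cdot k!},$$
whether or not the inner network is trained. When $k\ge n$ we have $E=\binom{n+d}{d}-1$, so the construction of Ganguly et al. (2024) is optimal among fixed feature maps, apart from its constant feature. For small $k$ the saving is large. With $n=100$ and $d=3$, their bound is $176{,}851$, while for $k=2$ ours is $750$ and at least $450$ fixed features are necessary.

## 6 2-WL for Forces and Hessians

Let $n\ge3$. We remove translations by taking $\mathcal X$ to be the clouds $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$ with $\sum_ix_i=0$. The group is $G=O(3)\times S_n$, and $D=3n-6$. Let $\Omega_n\subset\mathcal X$ be the clouds whose points are distinct.

### 6.1 PPGN Architecture

We use the analytic PPGN of Hordan et al. (2024). To keep the input smooth, we initialize with inner products:
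$$\mathbf c_0(i,j)=\big(\delta_{ij},\langle x_i,x_i\rangle,\langle x_i,x_j\rangle,\langle x_j,x_j\rangle\big).$$
A layer computes
$$\mathbf c_{t+1}(i,j)=\phi^{3,t}(\mathbf c_t(i,j))\odot\sum_{l=1}^n\phi^{1,t}(\mathbf c_t(i,l))\odot\phi^{2,t}(\mathbf c_t(l,j)).\tag{2}$$
Here $\odot$ is the entrywise product, and each $\phi$ is a vector of $\Delta$ neurons. We call $\Delta$ the width. After $T$ layers, the network outputs the scalar
$$\psi(X;\theta)=\sum_{i,j}\sigma\big(a\cdot\mathbf c_T(i,j)+b\big).$$

### 6.2 PPGN Universality

**Theorem 6.1.** *PPGN with $T=9$ and $\Delta=k$ is a $k$-witness on $\Omega_n$. For $k=1$ it is a witness on all of $\mathcal X$. Consequently, for almost every choice of weights:*

1. *$6n-11$ parallel networks of width one form a $C^1$-universal map on $\mathcal X$;*
2. *$e_k+3n-5$ parallel networks of width $k$ form a $C^k$-universal map on $\Omega_n$.*

By part 1, a single untrained descriptor of linear size has no spurious singularities. Fitting only the readout approximates any invariant $C^1$ energy together with its forces.

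*Proof idea.* Labeled reconstruction lets the network select a single orbit of index pairs. This is enough for $k=1$. For larger $k$, the network must multiply displacements located at many different points, although a layer sees only three indices. We show that all displacements can first be gathered on the sides of one triangle. If some two points span a plane that is not a mirror of the cloud, that pair alone sees every displacement. If all such planes are mirrors, as for a regular tetrahedron, we use a cone of minimal angle and the group generated by the reflections in its faces. One further layer then forms the required product.

### 6.3 Complexity

For fixed $k$, each feature costs a constant number of $n\times n$ matrix products. It remains to count the features.

**Theorem 6.2.** *On $\Omega_n$, for $k\ge2$ and $n\ge2k+3$,*
$$2\binom{n-k-3}{k}\le e_k\le\binom{3n+k}{k}.$$
*Moreover, $e_2=2n^2+O(n)$. Hence $m_2=2n^2+O(n)$, and $m_k=\Theta(n^k)$ for each fixed $k$.*

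*Proof idea.* Place most of the points on an axis of $k$-fold rotational symmetry. Their sideways displacements are complex numbers, and every monomial of degree $k$ in these numbers is a new generator.

Combined with Theorem 4.4, this shows that for large $n$ a fixed definable architecture with $O(n)$ global features cannot approximate all Hessians. This remains true if the architecture is complete and all its weights are trained.

## 7 Conclusion and Future Work

The cost of approximating derivatives through invariant features is set by the symmetric inputs. Gradients can be approximated with $2D+1$ features, as function values can, while higher derivatives need one feature for each local generator of the corresponding degree. Random Deep Sets and random 2-WL networks meet this requirement up to a linear term. It remains open how PPGN behaves at coincident points for $k\ge2$, and how the size of the readout depends on the accuracy.

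## Appendix A: Proofs

### A.1 Preliminaries

We use three standard tools.

**Neuron density** (Pinkus, 1999, Theorem 4.1). Neurons span a dense subspace of $C^k(\mathbb R^r)$. Hence a $C^k$-continuous multilinear form that vanishes on all tuples of neurons vanishes on all tuples of smooth functions.

**Invariant polynomials.** Approximating by polynomials and averaging over $G$ shows that invariant polynomials, and hence $\mathcal E$, are $C^k$-dense in the invariant $C^k$ functions. Invariant polynomials form a finitely generated algebra that separates orbits. For $O(3)$ acting on clouds, this algebra is generated by inner products (Weyl, 1946).

**Slice theorem** (Bredon, 1972, Chapters IV and VI). Fix $x\in\Omega$ with stabilizer $H$, and let $N$ be the normal space to its orbit. For a small open ball $B\subset N$ about $0$, the natural map $G\times_HB\to G(x+B)$ is a diffeomorphism onto an open subset of $\Omega$, called a *tube*. Restriction therefore identifies smooth $G$-invariant functions on the tube with smooth $H$-invariant functions on $B$. This identification respects $C^k$ convergence and the vanishing of $k$-jets. The stabilizer of $x+y$, for $y\in B$, is the stabilizer of $y$ in $H$. On an open dense set of points $x$, the orbit has maximal dimension and $H$ acts trivially on $N$.

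Write $N=F\oplus W$, where $F$ is the space of $H$-fixed vectors and $W$ is its orthogonal complement. Denote the points of $B$ by $(t,w)$. Orbits in the tube have dimension at most $\dim Gx+\dim W$. Thus $\dim F\le D$, with equality on the dense set above.

The *type* of $x$ is the pair consisting of $\dim H$ and the number of components of $H$. Types are ordered lexicographically. The points $(t,0)$ have the same type as $x$, and the points with $w\ne0$ have strictly smaller type.

**Lemma A.1.** *Let $e$ be the number of elements of degree at most $k$ in a minimal homogeneous generating set of $\mathbb R[N]^H$. There are $e$ constant-coefficient differential operators on $N$ whose evaluations at $(t,0)$ form a basis of $T^k_{x+t}$, for every $(t,0)\in B$. In particular, $e_1=D$.*

*Proof.* Every $H$-invariant polynomial on $N$ agrees near $(t,0)$ with an element of $\mathcal E$, by an invariant cutoff. Translation by $t$ commutes with $H$. So Taylor expansion at $(t,0)$ identifies the $k$-jets of $\mathcal E$ with $\mathbb R[N]^H$ modulo terms of degree greater than $k$.

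Let $\mathfrak m$ be the ideal of jets with zero constant term. A functional obeys the Leibniz rule exactly when it kills $1$ and $\mathfrak m^2$. Thus $T^k_{x+t}=(\mathfrak m/\mathfrak m^2)^*$, in a way that does not depend on $t$. The minimal generators of degree at most $k$ form a basis of $\mathfrak m/\mathfrak m^2$. There are $\dim F$ generators of degree one. ∎

### A.2 Proof of Theorem 4.1

Condition (a) is necessary because $\mathcal E$ separates orbits. Suppose $\lambda\neq0$ and $\lambda(\Phi)=0$. By (1), the $C^k$-continuous functional $\lambda$ kills every $\rho\circ\Phi$, so these functions are not dense. Hence (b) is necessary.

Now assume (a) and (b), and let $\mathcal A$ be the algebra of all $\rho\circ\Phi$. Say that $f\in\mathcal E$ is *approximable on* a compact set $K$ if elements of $\mathcal A$ approximate $f$ and its derivatives up to order $k$ uniformly on $K$. Say that it is *approximable near* $y$ if this holds on some invariant compact neighborhood of $y$.

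**Step 1: locality.** We claim that if $f$ is approximable near every point of an invariant compact set $K$, then it is approximable on $K$.

Let $K_y$ be the neighborhood given for $y\in K$. By (a), the compact set $\Phi(K\setminus\operatorname{int}K_y)$ does not contain $\Phi(y)$. The complements of finitely many of these compact sets cover $\Phi(K)$. Take smooth functions $\beta_y$, supported in these complements, whose sum is $1$ near $\Phi(K)$.

Then $\chi_y=\beta_y\circ\Phi$ lies in $\mathcal A$ and vanishes near each point of $K\setminus K_y$. If $g_y\in\mathcal A$ approximates $f$ on $K_y$, then $\sum_y\chi_yg_y$ approximates $f$ on $K$ by the product rule. This proves the claim.

It remains to show that every $f\in\mathcal E$ is approximable near every point. Suppose not. Among the points near which some element of $\mathcal E$ fails, choose $x$ of smallest type, and let $f$ fail near $x$. We work in the slice at $x$.

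**Step 2: matching along $w=0$.** Derivatives in directions of $F$ are $k$-velocities. By (b), the map $t\mapsto\Phi(t,0)$ is an immersion at $0$. Composing $\Phi$ with a local left inverse gives an $F$-valued map $\tau$, with coordinates in $\mathcal A$, such that $\tau(t,0)=t$ near $0$. The map $(t,w)\mapsto(\tau(t,w),w)$ is an $H$-equivariant local diffeomorphism, and we use $(\tau,w)$ as coordinates.

Let $\mathfrak m$ be the ideal from Lemma A.1, at $x$. By (b), the coordinates of $\Phi-\Phi(x)$ span $\mathfrak m/\mathfrak m^2$. Since $\mathfrak m$ is nilpotent, they generate all invariant $k$-jets at $x$.

Let $q_1,\dots,q_s$ be a homogeneous basis of the $H$-invariant polynomials on $W$ of degree at most $k$. Choose $Q_a\in\mathcal A$ with the same $k$-jet at $x$ as $q_a(w)$. Taylor expansion in $w$ gives
$$Q_a=\sum_bM_{ab}(\tau)q_b(w)+O(|w|^{k+1}),\qquad f=\sum_bf_b(\tau)q_b(w)+O(|w|^{k+1}),$$
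with smooth coefficients and $M(0)=I$. Choose smooth functions $\gamma_a$ on $F$ with $\sum_a\gamma_aM_{ab}=f_b$ near $0$. Then $g=\sum_a\gamma_a(\tau)Q_a$ lies in $\mathcal A$. Near $x$, the remainder $h=f-g$ satisfies
$$\partial^\alpha h=O(|w|^{k+1-|\alpha|})\qquad(|\alpha|\le k).\tag{3}$$

**Step 3: cutting off.** Let $K$ be a small closed tube around $Gx$ on which (3) holds. Let $\chi:\mathbb R\to\mathbb R$ be smooth, compactly supported and equal to $1$ near $0$. Put
$$h_\eta=\big(1-\chi(|w|^2/\eta^2)\big)h,$$
and extend it from a neighborhood of $K$ to an element of $\mathcal E$. By (3), the derivatives of $h-h_\eta$ up to order $k$ are $O(\eta)$ on $K$.

The function $h_\eta$ vanishes near the orbits in $K$ with $w=0$. It is approximable near all other points of $K$, because these have smaller type than $x$. By Step 1, it is approximable on $K$. Letting $\eta\to0$, we find that $h$ is approximable on $K$, and hence so is $f$. This is a contradiction. ∎

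### A.3 Proofs of Theorem 4.2, Corollary 4.3 and Theorem 4.4

We need a version of the finite witness theorem of Amir et al. (2023).

**Lemma A.2.** *Let $M$ be a second countable smooth manifold with $\dim M<m$. Let $P:M\times\mathbb R^q\to\mathbb R$ be smooth, with $P(z,\cdot)$ analytic and not identically zero for each $z$. For almost every $(\theta_1,\dots,\theta_m)$, no $z$ satisfies $P(z,\theta_a)=0$ for all $a$.*

*Proof.* For a multi-index $\alpha$, let
$$Z_\alpha=\{(z,\theta):\partial_\theta^\alpha P=0,\ \nabla_\theta\partial_\theta^\alpha P\ne0\}.$$
Each $P(z,\cdot)$ vanishes to finite order at each of its zeros, so the sets $Z_\alpha$ cover the zero set of $P$.

Fix $\alpha_1,\dots,\alpha_m$. The tuples $(z,\theta_1,\dots,\theta_m)$ with $(z,\theta_a)\in Z_{\alpha_a}$ for all $a$ are locally defined by $m$ equations with independent differentials. They form a manifold of dimension $\dim M+mq-m<mq$, whose projection to $\mathbb R^{mq}$ has measure zero. There are countably many choices of the $\alpha_a$. ∎

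**Proof of Theorem 4.2.** For each of the countably many types, cover the points of that type by countably many tubes centered at points of that type. An orbit of this type in such a tube meets the set $\{w=0\}$. We obtain countably many balls, each of dimension at most $D$, that together meet every orbit.

For any two of these balls, apply Lemma A.2 to $\psi(y;\theta)-\psi(y';\theta)$, on the open set of pairs $(y,y')$ lying in distinct orbits. This set has dimension at most $2D<m$.

For each single ball, let $\lambda_1(t),\dots,\lambda_e(t)$ be the basis from Lemma A.1. Apply Lemma A.2 to
$$P((t,u),\theta)=\sum_bu_b\,\lambda_b(t)\big(\psi(\cdot;\theta)\big),\qquad u\in S^{e-1}.$$
The pairs $(t,u)$ form a manifold of dimension at most $D+e_k-1<m$.

Points in one orbit have the same $k$-velocities. So (a) and (b) hold outside a countable union of null sets, and Theorem 4.1 applies. ∎

**Proof of Corollary 4.3.** Condition (b) says that $\lambda\mapsto\lambda(\Phi)$ embeds $T_x^k$ in $\mathbb R^m$. Hence $m_k\ge e_k$.

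A list $(p_1,\dots,p_q)$ of generators of the invariant polynomials is $C^k$-universal, so it satisfies (a) and (b). Thus $\sum_a\theta_ap_a$ is a $k$-witness. The upper bounds follow from Theorem 4.2 and $D\le e_k$. ∎

**Proof of Theorem 4.4.** Choose $x$ with $\dim T^k_x=e_k$. The nonzero vector $x$ lies in $F$. By Lemma A.1, multiples of $x$ close to $x$ give $L=q+1$ points in distinct orbits whose velocity spaces all have dimension $e_k$.

Evaluating bases of these spaces defines a $C^k$-continuous linear map $\mathcal E\to\mathbb R^{Le_k}$. Invariant cutoffs show that it is onto. By (1), its value on $\rho\circ\Phi(\cdot;\theta)$ is a definable function of $\theta$ and of $L$ gradients of $\rho$. These values lie in a definable set of dimension at most $q+Lm<Le_k$. Taking the closure preserves the dimension of a definable set (van den Dries, 1998, Chapter 4). So these values are not dense, and neither are the models. ∎

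### A.4 Proof of Theorem 5.1

**The value of $e_k$.** The invariants of $S_r$ on $(\mathbb R^d)^r$ are generated by the power sums $\sum_ix_i^\alpha$ with $1\le|\alpha|\le r$ (Weyl, 1946). This generating set is minimal. Indeed, in each degree at most $r$, the products of power sums and the basis of symmetrized monomials are both indexed by the multisets of nonzero multi-indices of that total degree. The products span, so they are linearly independent.

Suppose $X$ consists of clusters of coincident points of sizes $n_1,n_2,\dots$. Its stabilizer is $\prod_aS_{n_a}$, and the invariant algebra of the stabilizer is the tensor product of those of the factors. By Lemma A.1,
$$\dim T_X^k=\sum_a\nu(\min\{n_a,k\}),\qquad\nu(r)=\binom{d+r}{d}-1.$$

Splitting a cluster of size greater than $k$ into one of size $k$ and a remainder does not decrease this sum. So we may assume all sizes are at most $\kappa$. The sequence $\nu$ is convex with $\nu(0)=0$. Hence, if two sizes lie strictly between $0$ and $\kappa$, moving a point from the smaller cluster to the larger does not decrease the sum. The maximum is attained by $u$ clusters of size $\kappa$ and one of size $v$, and it equals $E(n,d,k)$.

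**Part 1.** We show that $\psi(X;a,b)=\sum_i\sigma(a\cdot x_i+b)$ is a $k$-witness. If a $k$-velocity kills all these functions, then by neuron density it kills all power sums. By the Leibniz rule it kills all invariant polynomials, so it is zero. In the same way, two inputs on which all these functions agree have equal power sums and lie in one orbit. Now apply Theorem 4.2.

**Part 2.** Let $e=E(n-1,d,k)$. Choose $Z\in(\mathbb R^d)^{n-1}$ at which the action of $S_{n-1}$ has independent $k$-velocities $\lambda_1,\dots,\lambda_e$. Choose distinct points $y_1,\dots,y_e\in\mathbb R^d$ that do not occur in $Z$. For $f\in\mathcal E$, define an $e\times e$ matrix by
$$M(f)_{ab}=\lambda_a\big(f(\cdot,y_b)\big).$$
It depends continuously on $f$ in $C^k$.

For $f=\rho(\sum_i\phi(x_i))$, equation (1) writes $M(f)_{ab}$ as an inner product in $\mathbb R^m$. One factor is $\lambda_a(\sum_{i<n}\phi(x_i))$, which does not depend on $b$. The other is a gradient of $\rho$, which does not depend on $a$. So $\operatorname{rank}M(f)\le m$, and this inequality passes to limits.

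On the other hand, choose smooth $S_{n-1}$-invariant functions $h_b$ with $\lambda_a(h_b)=\delta_{ab}$. Let $\beta_b$ be smooth on $\mathbb R^d$, equal to $1$ near $y_b$, and zero near the other $y_a$ and near the points of $Z$. The invariant function
$$f(X)=\sum_b\sum_i\beta_b(x_i)\,h_b\big((x_j)_{j\ne i}\big)$$
has $M(f)=I$. Density therefore requires $m\ge e$. ∎

### A.5 Proof of Theorem 6.1

We use two results of Hordan et al. (2024).

**Labeled reconstruction** (their Appendix C). Let $X,X'\in\mathbb R^{3\times n}$. Suppose five iterations of 2-WL on the distance matrices give the pair $(i,j)$ of $X$ and the pair $(i',j')$ of $X'$ the same color. Then an isometry and a relabeling carry $X$ to $X'$ and $(i,j)$ to $(i',j')$.

**Simulation at width one** (their Theorem 4.1 and its proof). Fix two inputs. For almost every choice of weights, the layer-$t$ features of a width-one analytic PPGN distinguish exactly the index pairs that $t$ iterations of 2-WL distinguish. The readout distinguishes the two inputs whenever 2-WL does.

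Our initial features are $O(3)$-invariant and determine the distances. So the network separates any two orbits for some weights, and it remains to detect velocities.

Fix $X$. Let $\Gamma$ be the group of permutations preserving the Gram matrix $X^\top X$. Write $\Gamma_i$ for the stabilizer of $i$, and $\Gamma_{ij}=\Gamma_i\cap\Gamma_j$. Relative to a pair $(i,j)$, define
$$[l]=\Gamma_il\cap\Gamma_jl .$$
All points indexed by $[l]$ have the same norm and the same inner products with $x_i$ and $x_j$.

Let $\mathcal C_t$ be the set of layer-$t$ features of width-one networks. We regard them as functions of a symmetric matrix, evaluated at the Gram matrix. Call $c\in\mathcal C_t$ *faithful* if, at $X$, its level sets are the $\Gamma$-orbits of pairs. By the two results above, almost every $c\in\mathcal C_t$ is faithful when $t\ge5$.

We record two properties of (2).

- *Transposition.* The set $\mathcal C_t$ is closed under transposition. To see this, exchange $\phi^1$ and $\phi^2$ in every layer, and exchange the weights of the two squared norms in the input.
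- *Copying.* Take $\phi^1,\phi^2$ to be nonzero constants and $\phi^3(y)=\sigma(\epsilon y+b)$, with $\sigma'(b)\ne0$ and $\epsilon\neq0$ small. The layer then applies to a chosen coordinate a univariate function whose derivative is nonzero at all values occurring at $X$.

Fix a symmetric matrix $S$, and let $\dot c$ be the derivative of $c$ at $X^\top X$ in the direction $S$. Call $(i,j)$ *$t$-silent* if $\dot c(i,j)=0$ for all $c\in\mathcal C_t$. By transposition, silence is symmetric in $i$ and $j$. By copying, $(t+1)$-silence implies $t$-silence, and $t$-silence implies $S_{ii}=S_{ij}=S_{jj}=0$.

**Lemma A.3.** *Let $t\ge5$ and let $(i,j)$ be $(t+1)$-silent. For all $c\in\mathcal C_t$ and all $l$,*
$$\sum_{a\in[l]}\dot c(i,a)=\sum_{a\in[l]}\dot c(a,j)=0 .$$
*The sums of $S_{ia}$, $S_{ja}$ and $S_{aa}$ over $a\in[l]$ also vanish. If $[l]=\{l\}$, then $(i,l)$ and $(l,j)$ are $t$-silent.*

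*Proof.* Take $\phi^3$ to be a nonzero constant in layer $t+1$. Then the derivative of $\sum_a\phi^1(c(i,a))\phi^2(c(a,j))$ vanishes for all neurons $\phi^1,\phi^2$. By neuron density, it vanishes for all smooth $\phi^1,\phi^2$.

Suppose $c$ is faithful. Let $\phi^1$ be the identity near the value $c(i,l)$ and zero near all other values of $c$. Let $\phi^2$ be $1$ near $c(l,j)$ and zero near all other values. This gives the first identity, and the second is obtained symmetrically. Both extend to all $c$ by continuity in the weights. The statement about $S$ follows by copying. ∎

When $X\in\Omega_n$ has rank three, we identify indices with points, and $\Gamma$ with the group of orthogonal maps preserving the set of points. For linearly independent $x_i,x_j$, let $s_{ij}$ be the reflection in their plane. Then $[l]\subseteq\{l,s_{ij}l\}$.

**Lemma A.4.** *Let $X\in\Omega_n$ have rank three, let $x_i,x_j$ be independent, and suppose $s=s_{ij}\notin\Gamma$. If $t\ge5$ and $(i,j)$ is $(t+2)$-silent, then $(i,l)$ is $t$-silent for every $l$.*

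*Proof.* Measure angles around the axis $\mathbb Rx_i$, with $x_j$ at angle $0$. The rotations in $\Gamma_i$ form a cyclic group $C$ of some order $\mu\geq1$, and $C$ has index at most two in $\Gamma_i$.

Since $s\notin\Gamma$, there is a point $x_p$ such that $sx_p$ is not in the cloud. For $g\in C$, the point $gx_p$ has the same property, because $sg=g^{-1}s$. So we may assume that the angle $\alpha$ of $x_p$ satisfies $|\alpha|\le\pi/\mu$. The point $sx_p$ is the rotation of $x_p$ by $-2\alpha$, and this rotation cannot lie in $C$. Hence $0<|\alpha|<\pi/\mu$.

Since $[p]=\{p\}$, Lemma A.3 shows that $(i,p)$ is $(t+1)$-silent. Put $s'=s_{ip}$. Then $r=s's$ is the rotation by $2\alpha$, and $r\notin C$.

Fix $c\in\mathcal C_t$, and suppose that the set $Y=\{x_l:\dot c(i,l)\ne0\}$ contains a point $y$. Let $O=\Gamma_iy$. Apply Lemma A.3 to $(i,j)$ and to $(i,p)$. A nonzero term must be cancelled by the other member of its class. Therefore both $s$ and $s'$ map $Y\cap O$ to itself, with no fixed points. In particular, $y$ is off the axis, and $r$ preserves $Y\cap O$.

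The set $O$ is a union of at most two $C$-orbits on one circle. As $r\notin C$, the points $y$ and $ry$ lie in different $C$-orbits, and so do $ry$ and $r^2y$. Thus $r^2\in C$, which forces $2\alpha=\pm\pi/\mu$. It follows that $O$ is the regular $2\mu$-gon $\langle r\rangle y$, and that $O\subseteq Y$.

The group $\Gamma_i$ has at most $2\mu$ elements and is transitive on $O$, so it acts simply transitively. Its $\mu$ reflections therefore fix no vertex of $O$. A regular $2\mu$-gon has exactly $\mu$ reflection symmetries through its axis that fix no vertex, and $s$ is one of them. Hence $s\in\Gamma_i$, a contradiction. So $Y$ is empty. ∎

Let $\mathcal B$ be the algebra of $k$-jets at $X$ of smooth $O(3)$-invariant functions on $\mathcal X$. No permutation invariance is imposed here. Invariant polynomials are dense and $\mathcal B$ is finite dimensional, so $\mathcal B$ is generated by the jets of the Gram entries.

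**Lemma A.5.** *For every $X\in\Omega_n$ there are indices $i,j,l$ with $[l]=\Gamma_{ij}l$ such that the functions $c(i,l)$, $c(l,j)$ and $c(i,j)$, for $c\in\mathcal C_8$, generate $\mathcal B$.*

*Proof.* The condition $[l]=\Gamma_{ij}l$ always holds for $l=j$, and we make this choice in Cases 1 and 2.

**Case 1: $X$ has rank at most two.** Choose $x_i,x_j$ whose span contains the cloud. Relative to any such spanning pair, all classes are singletons.

Suppose $(i,j)$ is $8$-silent for some symmetric $S$. By Lemma A.3, all pairs $(i,a)$ and $(j,a)$ are $7$-silent, so $S_{aa}=0$ for all $a$. If $x_a\ne0$, one of these two pairs is again spanning, and the same lemma gives $S_{ab}=0$ for all $b$. At most one point is zero, so $S=0$.

Thus the differentials of the functions $c(i,j)$ span all linear forms on symmetric matrices. Their jets therefore generate the jets of all Gram entries, and hence $\mathcal B$.

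**Preparation for rank three.** Now $O(3)$ acts freely near $X$, so $\mathcal B$ is the algebra of all $k$-jets on the slice $N$. Here $N$ consists of the centered $V=(v_1,\dots,v_n)$ orthogonal to every $AX$ with $A$ skew-symmetric. It suffices to find a triple such that $V=0$ whenever $V\in N$ and the three pairs are $8$-silent for
$$S(V)_{ab}=\langle x_a,v_b\rangle+\langle v_a,x_b\rangle .$$
Note that $S(V-AX)=S(V)$. We use the following observation.

**(R)** *Let $x_i,x_j$ be independent, and suppose $S(V)_{ia}=S(V)_{ja}=S(V)_{aa}=0$ for all $a$. There is a unique skew-symmetric $A$ with $Ax_i=v_i$ and $Ax_j=v_j$. For $V'=V-AX$, each $v'_a$ is normal to the plane of $x_i,x_j$, and $v'_a=0$ if $x_a$ is off this plane.*

Indeed, the equations $S_{ii}=S_{ij}=S_{jj}=0$ define a three-dimensional space of pairs $(v_i,v_j)$. The map $A\mapsto(Ax_i,Ax_j)$ is injective into this space, and hence onto it. The remaining equations say that $v'_a$ is orthogonal to $x_i$, $x_j$ and $x_a$.

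**Case 2: some independent pair has $s_{ij}\notin\Gamma$.** Suppose $(i,j)$ is $8$-silent. By Lemma A.4, applied to $(i,j)$ and $(j,i)$, all pairs $(i,a)$ and $(j,a)$ are $5$-silent. So (R) applies.

Choose a point $x_p$ off the plane, and let $x_a\ne0$ be any point in the plane. Since $[a]=\{a\}$, both $(a,i)$ and $(a,j)$ are $7$-silent. One of these pairs spans the same plane, so Lemma A.4 shows that $(a,p)$ is $5$-silent. Hence $\langle v'_a,x_p\rangle=S(V)_{ap}=0$, and so $v'_a=0$.

At most one point is zero and $V'$ is centered, so $V'=0$. Thus $V=AX$ lies in $N\cap N^\perp$ and is zero.

**Case 3: $s_{ij}\in\Gamma$ for every independent pair.** The group $\Gamma$ acts on $N$ by $(gV)_{ga}=gv_a$. We first show that, for an independent pair,
$$(i,j)\text{ is $8$-silent}\ \Longrightarrow\ s_{ij}V=-V.\tag{4}$$

Write $s=s_{ij}$ and $U=V+sV$. Then $S(U)_{ab}=S(V)_{ab}+S(V)_{sa,sb}$, and $[a]=\{a,sa\}$. By Lemma A.3, $U$ satisfies the hypothesis of (R). Since $sU=U$, the uniqueness of $A$ gives $sAs=A$. So $U'=U-AX$ is also fixed by $s$. For $x_a$ in the plane, $u'_a$ then lies in the plane and is normal to it, so it is zero. Thus $U=AX$, and hence $U=0$. This proves (4).

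Let $Z=\{\pm x_a/|x_a|:x_a\neq0\}$, which is $\Gamma$-stable. Choose three independent elements of $Z$ whose closed cone $K$ has the least solid angle. The cone contains no other element of $Z$, since such an element could replace one of the three generators and give a smaller cone. Let $i,j,l$ be indices of points on the three corresponding lines. Then $[l]=\{l,s_{ij}l\}=\Gamma_{ij}l$.

Let $\Gamma'\subseteq\Gamma$ be generated by the reflections in the three faces of $K$. If the three pairs are $8$-silent, then (4) gives
$$gV=\det(g)\,V\qquad\text{for all }g\in\Gamma'.$$

Fix $z$ in the interior of $K$. For a point $x_a$, choose $g\in\Gamma'$ maximizing $\langle gx_a,z\rangle$. Then $gx_a\in K$, because otherwise the reflection in a face separating $gx_a$ from $z$ would increase the inner product. So $gx_a$ lies on an edge of $K$, possibly at its apex.

Hence $x_a$ is fixed by two distinct reflections in $\Gamma'$. Both send $v_a$ to $-v_a$. So $v_a$ is normal to two distinct planes and is zero. This holds for every $a$, and $V=0$. ∎

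**Completing the proof.** Let $\lambda\ne0$ be a $k$-velocity at $X$. For an $O(3)$-invariant $f$ and $\pi\in S_n$, put $f^\pi(Y)=f(y_{\pi(1)},\dots,y_{\pi(n)})$. For $\pi\in\Gamma$, the relabeled cloud lies in the orbit $O(3)X$, so the jet of $f^\pi$ at $X$ depends only on that of $f$.

Near $X$, the function $\sum_{\pi\in\Gamma}f^\pi$ agrees with the $G$-invariant function $\sum_{\pi\in S_n}(\chi f)^\pi$, where $\chi$ is an $O(3)$-invariant cutoff supported close to $O(3)X$. We can therefore define a linear functional on $\mathcal B$ by
$$\Lambda(f)=\lambda\Big(\sum_{\pi\in\Gamma}f^\pi\Big).$$
It kills constants. It is nonzero, since it equals $|\Gamma|\lambda$ on $G$-invariant functions.

We claim that there are a triple $(i,j,l)$ with $[l]=\Gamma_{ij}l$ and a product
$$u=\prod_{b=1}^r\big(c^{(b)}(p_b)-c^{(b)}(p_b)|_X\big),\qquad 1\le r\le k,$$
such that $\Lambda(u)\ne0$, where $c^{(b)}\in\mathcal C_8$ and $p_b\in\{(i,l),(l,j),(i,j)\}$.

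For $X\in\Omega_n$ this follows from Lemma A.5, since products of more than $k$ such factors have zero $k$-jet. For $k=1$ and arbitrary $X\in\mathcal X$, the space $\mathcal B$ is spanned by $1$ and the Gram entries. So $\Lambda(\langle x_i,x_j\rangle)\neq0$ for some $i,j$. We take $l=j$ and obtain $u$ by copying that entry.

By continuity in the weights, we may assume that $c^{(1)}$ is faithful. Run the $r$ networks in parallel, with arbitrary extra channels, to obtain a layer-8 feature $\mathbf c$ of width $k$. Its level sets at $X$ are the $\Gamma$-orbits of pairs.

Assign each factor of $u$ to its side of the triangle, choosing one side if two coincide. Let $\phi^1:\mathbb R^k\to\mathbb R$ be a smooth function that equals the product of the factors assigned to $(i,l)$ near the value $\mathbf c(i,l)|_X$, and vanishes near the other values of $\mathbf c$ at $X$. An empty product is $1$. Define $\phi^2$ for $(l,j)$ and $\phi^3$ for $(i,j)$ in the same way. Consider the $G$-invariant function
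$$\Psi=\sum_{i',j',l'}\phi^1(\mathbf c(i',l'))\,\phi^2(\mathbf c(l',j'))\,\phi^3(\mathbf c(i',j')).$$

Near $X$, a triple contributes only if each of its sides lies in the orbit of the corresponding side of $(i,j,l)$. Because $[l]=\Gamma_{ij}l$, these triples form exactly the $\Gamma$-orbit of $(i,j,l)$. So near $X$, the function $\Psi$ is a positive multiple of $\sum_{\pi\in\Gamma}u^\pi$. Hence $\lambda(\Psi)\ne0$.

The number $\lambda(\Psi)$ is trilinear and $C^k$-continuous in $(\phi^1,\phi^2,\phi^3)$. By neuron density, it is nonzero for some three neurons. For these neurons, $\Psi=\sum_{i',j'}c_9(i',j')$, where $c_9$ is one channel of a ninth layer. Finally, if $\sigma'(b)\ne0$, then
$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\lambda\Big(\sum_{i',j'}\sigma\big(\epsilon\,c_9(i',j')+b\big)\Big)=\sigma'(b)\,\lambda(\Psi)\ne0 .$$
So some readout detects $\lambda$, and PPGN is a $k$-witness. The two feature counts follow from Theorem 4.2 with $D=3n-6$. ∎

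### A.6 Proof of Theorem 6.2

**Lower bounds.** Place $n-2k$ points on the vertical axis, and add two horizontal regular $k$-gons centered on that axis. For $k=2$, each polygon is a pair of opposite points. Choose the heights and radii so that the cloud is centered, and so that two points have equal norm only if they belong to the same polygon. Rotate one polygon relative to the other by an angle outside $(\pi/k)\mathbb Z$.

Every symmetry then fixes the axis pointwise and preserves each polygon. The polygons have no common vertical mirror. So the stabilizer $H$ is the rotation group of order $k$.

Let $h_a$ be the heights of the axis points. Consider horizontal displacements $z_a\in\mathbb C$ of these points that satisfy $\sum_az_a=\sum_ah_az_a=0$. They are centered and orthogonal to infinitesimal rotations. They form a subspace $W'\cong\mathbb C^s$ of $N$, with $s=n-2k-2$, on which $H$ acts by the $k$-th roots of unity.

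Restriction from $\mathbb R[N]^H$ to $\mathbb R[W']^H$ is onto and preserves degrees. By Lemma A.1, $e_k$ is therefore at least the number of minimal generators of $\mathbb R[W']^H$ of degree at most $k$.

After complexification, this algebra has as a basis the monomials $z^\alpha\bar z^\beta$, in $s$ coordinates, with $|\alpha|\equiv|\beta|\pmod k$. The monomials $z^\alpha$ and $\bar z^\alpha$ with $|\alpha|=k$ are not products of invariant monomials of smaller degree. Hence
$$e_k\ge2\binom{s+k-1}{k}=2\binom{n-k-3}{k}.$$
For $k=2$, all quadratic forms on $W'$ are invariant and no nonzero linear form is. So $e_2\ge s(2s+1)=2n^2-O(n)$.

**Upper bounds.** The bound $\binom{3n+k}{k}$ is the dimension of the space of all $k$-jets on $\mathbb R^{3\times n}$.

For $k=2$, fix $X\in\Omega_n$. Since the points are distinct, its stabilizer $H$ embeds in $O(3)$. By Lemma A.1, $\dim T_X^2\le3n+Q$, where $Q$ is the dimension of the space of $H$-invariant quadratic forms on $W$. If $H$ is trivial, then $Q=0$.

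Suppose $H=\{I,R\}$, and let $n_0$ be the number of points fixed by $R$. Then $W$ lies in the $(-1)$-eigenspace of the generator of $H$ on $\mathbb R^{3\times n}$, which has dimension $(3n-n_0\operatorname{tr}R)/2$. Either $\operatorname{tr}R=\pm1$, or $R=-I$ and $n_0\le1$. In both cases the dimension is at most $2n$, so $Q\le n(2n+1)$.

Now suppose $|H|\ge3$, allowing infinite $H$. Let $H_{ij}$ be the subgroup fixing $i$ and $j$. The endomorphisms of $\mathbb R^{3\times n}$ that commute with $H$ form a space of dimension
$$\Sigma=\sum_{i,j}\frac{\dim\operatorname{End}_{H_{ij}}(\mathbb R^3)}{[H:H_{ij}]} .$$
At most one term has $x_i=x_j=0$, and it is at most $9$. In every other term, $H_{ij}$ fixes a nonzero vector, and there are three possibilities.

- If $H_{ij}$ is trivial, the term is $9/|H|\le3$.
- If $H_{ij}$ is nontrivial and proper, it contains a non-scalar orthogonal matrix. The numerator is then at most $5$, and the term is at most $5/2$.
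- If $H_{ij}=H$, then $H$ contains either a rotation of order at least three or two perpendicular reflections. The term is then at most $3$.

Thus $\Sigma\le3n^2+6$. Let $\xi$ be the character of $H$ on $\mathbb R^{3\times n}$. Integrating against normalized Haar measure gives
$$Q\le\frac12\int_H\big(\xi(h)^2+\xi(h^2)\big)\,dh\le\frac{\Sigma+3n}{2}\le\frac32n^2+O(n).$$

Hence $e_2=2n^2+O(n)$. The statements about $m_k$ follow from Corollary 4.3. ∎
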